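# Optimal Rates and Sample Sizes for High Dimensional Generalized Linear Models with Temporally Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse generalized linear models whose covariates form a heavy-tailed nonlinear time series, with dependence conditions imposed on one coordinate at a time. Under geometrically decaying dependence, Han, Tsay and Wu showed that the Lasso with truncated covariates has squared error of order $s(\log n)^2(\log p)/n$ when $n\gtrsim s^4(\log n)^2\log p$. We show that, with a larger truncation level, it attains the minimax rate $s\log(ep/s)/n$. Under their hypotheses this needs $n\gtrsim s^{5/2}\log(ep/s)$. If the one dimensional marginals have $2+\delta$ moments, it needs only $n\gtrsim s\log(ep/s)$, which is optimal. We then drop geometric decay. If the dependence decays as $m^{-a}$ in $\mathcal L^q$, with $a>1/2$ and $q\ge2$, the minimax risk is of order
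$$\min\Big\{1,\ \frac{s\log(ep/s)}{n}+\frac{s(p/s)^{2/q}}{n^{2a}}\Big\}$$
for all $n,p,s$, and a one-pass algorithm attains it.

*Keywords:* generalized linear model, high dimensional time series, functional dependence, restricted strong convexity, minimax rate.

## 1. Introduction

Binary and other bounded responses are often recorded over time together with many covariates, as in transaction data and neural recordings. The $\ell_1$ penalized generalized linear model (GLM) is a standard tool for such data, and its theory for independent observations is well developed [17, 19]. With $n$ observations, $p$ covariates and $s$ nonzero coefficients, the benchmark is a squared error of order $s\log(ep/s)/n$ as soon as $n\gtrsim s\log(ep/s)$; see [1, 4].

Heavy-tailed covariates call for robust methods. Truncation before fitting was studied in [6, 20]. For GLMs, [24] obtained the rate $s(\log p)/n$ under fourth moments, a bounded $\ell_1$ norm of the coefficients and $n\gtrsim s^2\log p$. Hard thresholding with median-of-means gradients was proposed in [13]; see also [23]. These works concern independent samples.

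For time series, [3] treated Gaussian processes and [9, 21] treated mixing processes. Stochastic mirror descent with dependent observations is studied in [7]. For linear processes, [14] removed the logarithmic loss from the rate of robust linear regression. In [25], mixing leaves the leading term of the risk unchanged but enters the required sample size.

Our starting point is the work of Han, Tsay and Wu [10] on GLMs for general nonlinear time series. Under coordinatewise sixth moments and geometric moment contraction, their Theorem 3.3 gives, for the truncated Lasso,
$$|\hat\beta-\beta^*|_2^2\lesssim \frac{s(\log n)^2\log p}{n}\qquad\text{if } n\gtrsim s^4(\log n)^2\log p\ \text{ and }\ |\beta^*|_1=O(1). \tag{1}$$
They conjecture that the scaling condition can be weakened. Drawing on [5], their Remark 3.6 also argues that polynomially decaying dependence rules out both near-i.i.d. rates and superpolynomial dimensions.

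This paper has three aims:

1. to prove the i.i.d. rate for the truncated Lasso at the i.i.d. sample size (Theorem 3.1);
2. to give a rate optimal estimator under polynomially decaying dependence (Theorem 3.2);
3. to prove matching lower bounds, which locate the dimension at which dependence begins to affect the rate (Theorem 3.3).

The main difficulty is that a sparse linear combination of covariates can have much longer memory than any single covariate. Blocking at that longer scale wastes observations, while entrywise control of the Hessian requires $n\gtrsim s^2$ even for independent data. We therefore split the process into layers of increasing memory and replace the most recent innovations of *every* observation by one common block of values. This reduces all layers of short memory to a single real number, so a union bound at a long time scale pays only for the small layers of long memory.

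Several ingredients are borrowed. The dyadic decomposition is as in [10, 15], and the truncated quadratic form is as in [17]. Maurey's sampling argument was used for restricted eigenvalues in [12, 18]. Obtaining $\log(ep/s)$ from the largest entries of the score follows [4].

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the probability inequalities and Appendix B the proofs.

### 1.1. Notation

For a vector $u$, let $|u|_q$ be its $\ell_q$ norm, $|u|_0$ its number of nonzero entries, and $|u|_{(s)}=\max_{|J|\le s}|u_J|_2$. For a random variable, $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. We write $\mathbb P_n\xi_i=n^{-1}\sum_{i=1}^n\xi_i$. Throughout, $1\le s\le p$. The positive constants $c,C,C_1,\dots$ depend only on the constants $K,\kappa,\rho,q,a$ in the assumptions in force.

## 2. The Model

### 2.1. Generalized linear models

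We observe $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, from a stationary process with
$$\mathbb E(Y_i\mid X_i)=r'(X_i^\top\beta^*), \tag{2}$$
where $r$ is a known convex function. The errors may be serially correlated. Logistic regression has $r(z)=\log(1+e^z)$. Let $S$ be the support of $\beta^*$. The population gradient and Hessian are
$$g(\beta)=\mathbb E\{r'(X_0^\top\beta)-Y_0\}X_0,\qquad H(\beta)=\mathbb E\,r''(X_0^\top\beta)X_0X_0^\top .$$

### 2.2. Robust Lasso estimator

Let $\widetilde X_{ij}=\operatorname{sgn}(X_{ij})(|X_{ij}|\wedge\tau)$. The estimator of [10] is
$$\hat\beta\in\arg\min_\beta\{\mathcal R_n(\beta)+\lambda|\beta|_1\},\qquad \mathcal R_n(\beta)=\mathbb P_n\{r(\widetilde X_i^\top\beta)-Y_i\widetilde X_i^\top\beta\}. \tag{3}$$
There, $\tau$ is of order $n^{1/4}$ up to logarithms. We fix $\Lambda$ and take
$$\tau=\sqrt{n/\Lambda},\qquad \Lambda\ge2\log(ep/s). \tag{4}$$
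The choice $\Lambda=2\log(ep)$ requires no knowledge of $s$.

### 2.3. Median gradient estimator

For slowly decaying dependence we use the robust hard thresholding algorithm of [13], with enlarged sparsity as in [11] and geometrically growing batches as in multistage stochastic approximation [2]. With $K,\kappa,a$ as in Section 3.2, set
$$\nu=\kappa/K^3,\quad \phi=(1-\nu^2)^{1/(2a)},\quad s'=p\wedge(1+\lceil\nu^{-2}\rceil)s,\quad B=32\lceil\log(ep/s)\rceil .$$
Let $n_t=(1-\phi)\phi^tn$, and let $J$ be the first $t\ge0$ with $n_t<2Bs$. For $t<J$, let $m_t$ be the largest power of two not exceeding $n_t/(2B)$.

Cut consecutive batches of $2Bm_t$ observations from the sample, in the time order $t=J-1,\dots,0$. Discard the first half of each batch and divide the second half into $B$ blocks of length $m_t$. Let $\hat g_t(\beta)$ be the coordinatewise median of the $B$ block averages of $\{r'(X_i^\top\beta)-Y_i\}X_i$.

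Start from $\beta_J=0$. To obtain $\beta_t$, keep the $s'$ entries of $\beta_{t+1}-K^{-3}\hat g_t(\beta_{t+1})$ that are largest in modulus, and project the result on the ball $\{|\beta|_2\le K\}$. The output is $\check\beta=\beta_0$.

## 3. Theoretical Properties

### 3.1. High dimensional time series

Let $\varepsilon_i$, $i\in\mathbb Z$, be i.i.d. random elements and $\mathcal F_i=\sigma(\dots,\varepsilon_{i-1},\varepsilon_i)$. A process is *causal* if $Z_i$ is a fixed measurable function of $(\dots,\varepsilon_{i-1},\varepsilon_i)$. We assume that $(X_i,Y_i)$ is causal. For $m\ge1$, put
$$Z_i^{[m]}=\mathbb E(Z_i\mid\varepsilon_{i-m+1},\dots,\varepsilon_i),\qquad \theta_q(Z;m)=\|Z_0-Z_0^{[m]}\|_q .$$

Let $\delta_{k,q}$ be the functional dependence measure of [22], that is, the $\mathcal L^q$ norm of the change in $Z_k$ when $\varepsilon_0$ is resampled. The martingale differences $Z_0^{[k+1]}-Z_0^{[k]}$ have norm at most $\delta_{k,q}$. The triangle and Burkholder inequalities give, for $q\ge2$,
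$$\theta_q(Z;m)\le\sum_{k\ge m}\delta_{k,q},\qquad \theta_q(Z;m)^2\le C_q\sum_{k\ge m}\delta_{k,q}^2. \tag{5}$$

Fresh noise in the response needs no dependence condition. To express this, fix a measurable map $\pi$ such that $X_i$ is measurable for $\mathcal G_i=\sigma(\mathcal F_{i-1},\pi(\varepsilon_i))$, and put $Y_i^\circ=\mathbb E(Y_i\mid\mathcal G_i)$. The identity map is always allowed and gives $Y^\circ=Y$. If $Y_i$ is drawn from the model using fresh independent noise, one can take $Y_i^\circ=r'(X_i^\top\beta^*)$. The conditions on $Y^\circ$ below then follow, with a larger constant, from those on $X$.

### 3.2. Assumptions

Fix $K\ge2$ and $0<\kappa\le1$. The first two assumptions are used throughout.

**Assumption 1.** We have $|r'|\le K$, $0\le r''\le K$ and $|Y_i|\le K$, and $r''$ is $K$-Lipschitz.

**Assumption 2.** We have $|\beta^*|_0\le s$, $|\beta^*|_2\le K$, and $\|X_0^\top v\|_2\le K|v|_2$ for all $v$.

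The conditions on $r$ are those of [10]. The bound on $Y_i$ is automatic in the exponential family model used there, because $r'(z)$ tends to the endpoints of the support of the response as $z\to\pm\infty$.

The next two assumptions concern the robust Lasso. Let $\mathcal V=\{v:|v|_2\le1,\ |v|_1\le5\sqrt s\}$.

**Assumption 3.** There is $T\in[1,Ks]$ such that, for all unit vectors $v\in\mathcal V$,
$$\mathbb E\big[r''(X_0^\top\beta^*)\min\{(X_0^\top v)^2,T^2\}\big]\ge\kappa .$$

**Assumption 4.** For some $\rho\in(0,1)$ and all $m\ge1$,
$$\max_j\theta_2(X_{\cdot j};m)\le K\rho^m,\qquad \theta_2(Y^\circ;m)\le K\sqrt s\,\rho^m .$$

For the median gradient estimator they are replaced by the following two.

**Assumption 5.** We have $\lambda_{\min}(H(\beta))\ge\kappa$ whenever $|\beta|_2\le K$.

**Assumption 6.** For some $q\ge2$, $a>1/2$ and all $m\ge1$,
$$\max_j\theta_q(X_{\cdot j};m)\le Km^{-a},\qquad \theta_2(Y^\circ;m)\le K\sqrt s\,m^{-a}.$$

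**Remark 3.1.** Suppose that, for some fixed $\delta>0$,
$$\sup_{|v|_2=1}\|X_0^\top v\|_{2+\delta}=O(1). \tag{6}$$
Then the variables $(X_0^\top v)^2$ are uniformly integrable. Hence $\lambda_{\min}(H(\beta^*))\gtrsim1$ gives Assumption 3 with $T=O(1)$. Likewise, $r''>0$ and $\lambda_{\min}(\mathbb EX_0X_0^\top)\gtrsim1$ give Assumption 5, since $X_0^\top\beta$ is bounded in probability. By (5), the condition on $X$ in Assumption 6 holds whenever $\delta_{k,q}\lesssim k^{-1-\alpha}$ uniformly in $j$ for some $\alpha>0$, with $a=\alpha+1/2$.

### 3.3. Rate of convergence for the robust Lasso

We begin with local restricted strong convexity and a bound on the score.

**Lemma 3.1.** *Suppose Assumptions 1–4 and (4) hold, and $n\ge CT^2s\Lambda$. With probability at least $1-4e^{-\Lambda}$, for all unit vectors $v\in\mathcal V$ and all $t>0$,*
$$v^\top\{\nabla\mathcal R_n(\beta^*+tv)-\nabla\mathcal R_n(\beta^*)\}\ge c\min(t,1/T).$$

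**Lemma 3.2.** *Suppose Assumptions 1, 2, 4 and (4) hold, and $n\ge\Lambda$. With probability at least $1-e^{-\Lambda}$, we have $|\nabla\mathcal R_n(\beta^*)|_{(s)}\le C\sqrt{s\Lambda/n}$.*

**Theorem 3.1.** *Suppose Assumptions 1–4 and (4) hold. There are constants $C_1,C_2,C_3$ such that the following holds if $\lambda=C_1\sqrt{\Lambda/n}$ and $n\ge C_2T^2s\Lambda$. With probability at least $1-5e^{-\Lambda}$, problem (3) has a solution, and every solution satisfies*
$$|\hat\beta-\beta^*|_2^2\le C_3\frac{s\Lambda}{n},\qquad |\hat\beta-\beta^*|_1\le C_3\,s\sqrt{\frac\Lambda n}. \tag{7}$$

**Corollary 3.1.** *The bounds (7) hold with probability at least $1-5e^{-\Lambda}$ in each of the following cases, with constants depending on those in the hypotheses.*

*(i) The model, moment and dependence hypotheses of [10, Theorem 3.3] hold with a common contraction rate, and $n\ge Cs^{5/2}\Lambda$.*

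*(ii) Assumptions 1, 2, 4 and (6) hold, $\lambda_{\min}(H(\beta^*))\ge\kappa$, and $n\ge Cs\Lambda$.*

Taking $\Lambda\asymp\log(ep/s)$ gives the following comparison.

| | Moments | Coefficients | Sample size | Squared error |
|---|---|---|---|---|
| [10, Theorem 3.3] | 6, coordinatewise | bounded in $\ell_1$ | $s^4(\log n)^2\log p$ | $s(\log n)^2(\log p)/n$ |
| Corollary 3.1(i) | same | same | $s^{5/2}\log(ep/s)$ | $s\log(ep/s)/n$ |
| Corollary 3.1(ii) | $2+\delta$, all directions | bounded in $\ell_2$ | $s\log(ep/s)$ | $s\log(ep/s)/n$ |

With $\Lambda=2\log(ep)$, the failure probability is at most $p^{-2}$.

### 3.4. Rate of convergence under polynomial decay

Define
$$\epsilon(n)=\sqrt{\frac{s\log(ep/s)}n}+\frac{\sqrt s\,(p/s)^{1/q}}{n^a}.$$
The next lemma allows the point at which the gradient is estimated to depend on earlier data.

**Lemma 3.3.** *Suppose Assumptions 1, 2 and 6 hold. Let $m>s/2$ be a power of two, and let $\hat g$ be the median gradient computed from the batch $\{1,\dots,2Bm\}$. If $\beta$ is $\mathcal F_0$-measurable, with $|\beta|_0\le s'$ and $|\beta|_2\le K$, then*
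$$\big\|\,|\hat g(\beta)-g(\beta)|_{(s)}\big\|_2\le C\epsilon(Bm).$$

**Theorem 3.2.** *Under Assumptions 1, 2, 5 and 6, for all $n,p,s$,*
$$\mathbb E|\check\beta-\beta^*|_2^2\le C\min\{1,\epsilon(n)^2\}.$$

### 3.5. Lower bounds

**Theorem 3.3.** *Let $K\ge K_0(q,a)$ be sufficiently large and $\kappa\le\kappa_0(K)$ sufficiently small. For all $n,p,s$ and every estimator $\tilde\beta$, the following hold.*

*(i) There is a logistic model with i.i.d. observations, satisfying Assumptions 1–6 with $T=1$, under which*
$$\mathbb P\big(|\tilde\beta-\beta^*|_2^2\ge c\min\{1,s\log(ep/s)/n\}\big)\ge0.15 .$$

*(ii) There is a logistic model satisfying Assumptions 1, 2, 5 and 6 under which*
$$\mathbb P\big(|\tilde\beta-\beta^*|_2^2\ge\min\{1,s(p/s)^{2/q}n^{-2a}\}\big)\ge1/3 .$$

Part (i) shows that both the $\ell_2$ rate and the sample size in Corollary 3.1(ii) are optimal. Together, Theorems 3.2 and 3.3 give the minimax risk.

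**Corollary 3.2.** *For $K,\kappa$ as in Theorem 3.3, over logistic models satisfying Assumptions 1, 2, 5 and 6,*
$$\inf_{\tilde\beta}\sup\mathbb E|\tilde\beta-\beta^*|_2^2\asymp\min\Big\{1,\ \frac{s\log(ep/s)}n+\frac{s(p/s)^{2/q}}{n^{2a}}\Big\}.$$

**Remark 3.2.** Suppose $s\log(ep/s)=o(n)$. Uniformly consistent estimation is possible if and only if $ps^{q/2-1}=o(n^{aq})$. This establishes, for all estimators, the polynomial restriction on $p$ anticipated in [10, Remark 3.6]. Polynomial decay need not slow the rate, however. The i.i.d. rate is attainable if and only if $p/s\lesssim(n^{2a-1}\log n)^{q/2}$.

## 4. Discussion

Under geometric decay and (6), temporal dependence and heavy tails affect only the constants in the error and sample size of the truncated Lasso. Under polynomial decay, the entire cost of dependence is the term $s(p/s)^{2/q}n^{-2a}$.

Some questions remain. We do not claim that the exponent $5/2$ in Corollary 3.1(i) is optimal. The median gradient estimator uses $s,K,\kappa,a$, and we have not studied adaptation to them. Our proofs rely on bounded residuals, so they do not cover the least squares problem of [10, Section 4].

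## References

[1] Abramovich, F., and Grinshtein, V. Model selection and minimax estimation in generalized linear models. *IEEE Trans. Inform. Theory 62* (2016), 3721–3730.

[2] Agarwal, A., Negahban, S., and Wainwright, M. J. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. In *Advances in Neural Information Processing Systems* (2012).

[3] Basu, S., and Michailidis, G. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist. 43* (2015), 1535–1567.

[4] Bellec, P. C., Lecué, G., and Tsybakov, A. B. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist. 46* (2018), 3603–3642.

[5] Chen, L., and Wu, W. B. Concentration inequalities for empirical processes of linear time series. *J. Mach. Learn. Res. 18* (2018), paper 231.

[6] Fan, J., Wang, W., and Zhu, Z. A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *Ann. Statist. 49* (2021), 1239–1266.

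[7] Fort, G., Juditsky, A., and Liang, J. Stochastic mirror descent under dependent observations. arXiv:2610.41251.

[8] Freedman, D. A. On tail probabilities for martingales. *Ann. Probab. 3* (1975), 100–118.

[9] Halder, S., and Michailidis, G. Robust estimation of sparse, high dimensional time series with polynomial tails. arXiv:2211.07558.

[10] Han, Y., Tsay, R. S., and Wu, W. B. High dimensional generalized linear models for temporal dependent data. *Bernoulli 29* (2023), 105–131.

[11] Jain, P., Tewari, A., and Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems* (2014).

[12] Lecué, G., and Mendelson, S. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc. 19* (2017), 881–904.

[13] Liu, L., Li, T., and Caramanis, C. High dimensional robust M-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237.

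[14] Liu, L., and Zhang, D. A Bernstein-type inequality for high dimensional linear processes with applications to robust estimation of time series regressions. arXiv:2109.10354.

[15] Liu, W., Xiao, H., and Wu, W. B. Probability and moment inequalities under dependence. *Statist. Sinica 23* (2013), 1257–1272.

[16] Massart, P. *Concentration Inequalities and Model Selection*. Springer, 2007.

[17] Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci. 27* (2012), 538–557.

[18] Oliveira, R. I. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields 166* (2016), 1175–1194.

[19] van de Geer, S. A. High-dimensional generalized linear models and the lasso. *Ann. Statist. 36* (2008), 614–645.

[20] Wei, X. High dimensional estimation under weak moment assumptions: structured recovery and matrix estimation. arXiv:2003.02468.

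[21] Wong, K. C., Li, Z., and Tewari, A. Lasso guarantees for β-mixing heavy-tailed time series. *Ann. Statist. 48* (2020), 1124–1142.

[22] Wu, W. B. Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA 102* (2005), 14150–14154.

[23] Zhou, K., Zhang, X., Zhang, W., and Wang, D. Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.

[24] Zhu, Z., and Zhou, W. Taming heavy-tailed features by shrinkage. arXiv:1710.09020.

[25] Ziemann, I., and Tu, S. Learning with little mixing. arXiv:2206.08269.

## Appendix A: Inequalities for High Dimensional Time Series

We use two elementary facts. For vectors $u,v$, a random vector $U$ and $q\ge2$,
$$|u^\top v|\le|u|_{(s)}\big(|v|_2+s^{-1/2}|v|_1\big), \tag{8}$$
$$\big\|\,|U|_{(s)}\big\|_q\le\sqrt s\,(p/s)^{1/q}\max_j\|U_j\|_q . \tag{9}$$
For (8), note that entries of $u$ outside its $s$ largest are at most $|u|_{(s)}/\sqrt s$ in modulus. For (9), use $|U|_{(s)}\le s^{1/2-1/q}|U|_q$.

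**Lemma A.1.** *Let $(\xi_i)$ be adapted to a filtration $(\mathcal H_i)$, let $k\ge1$, and put $\mu_i=\mathbb E(\xi_i\mid\mathcal H_{i-k})$.*

*(i) If $|\xi_i|\le M$ and $\mathbb E(\xi_i^2\mid\mathcal H_{i-k})\le\sigma^2$, then for $\Lambda\ge2$,*
$$\|\mathbb P_n(\xi_i-\mu_i)\|_\Lambda\le C\big(\sigma\sqrt{k\Lambda/n}+Mk\Lambda/n\big).$$

*(ii) We have $\mathbb E\{\mathbb P_n(\xi_i-\mu_i)\}^2\le(k/n)\max_i\mathbb E\xi_i^2$. The same holds conditionally on $\mathcal H_{1-k}$.*

*(iii) If $0\le\xi_i\le M$ and $t>0$, then*
$$\mathbb E\exp\Big[\frac{nt}{kM}\{(1-t/2)\mathbb P_n\mu_i-\mathbb P_n\xi_i\}\Big]\le1 .$$

*Proof.* On each residue class modulo $k$, the $\xi_i-\mu_i$ are martingale differences. In (i), Freedman's inequality [8] bounds the tail at $x$ of a class sum with $n_0$ terms by $2\exp\{-x^2/(2n_0\sigma^2+4Mx)\}$. Its $\mathcal L^\Lambda$ norm is therefore at most $C(\sigma\sqrt{n_0\Lambda}+M\Lambda)$, and we sum over classes.

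Part (ii) follows from orthogonality within classes and the Cauchy–Schwarz inequality across them.

For (iii), convexity gives
$$\mathbb E(e^{-t\xi_i/M}\mid\mathcal H_{i-k})\le 1-(1-e^{-t})\mu_i/M\le e^{-t(1-t/2)\mu_i/M}.$$
Iterate within each class and apply Hölder's inequality across the $k$ classes. □

**Layers.** Put $D_{i,0}=X_i^{[1]}$ and $D_{i,l}=X_i^{[2^l]}-X_i^{[2^{l-1}]}$ for $l\ge1$. Then $X_i=\sum_lD_{i,l}$ almost surely and in $\mathcal L^2$. The layer $D_{i,l}$ depends only on the last $2^l$ innovations. It is $\mathcal G_i$-measurable, so $Y_i$ may be replaced by $Y_i^\circ$ in $\mathbb E(Y_iD_{i,l}\mid\mathcal F_{i-k})$ for $k\ge1$.

Let $d_l=\max_j\|D_{ij,l}\|_2$. For a stationary vector process $D$, let $\gamma(D)$ be the supremum of $\|v^\top D_0\|_2$ over $s$-sparse unit vectors $v$. Since the layers are orthogonal projections of $X_i$,
$$d_0\le K,\qquad d_l\le\max_j\theta_2(X_{\cdot j};2^{l-1})\ \ (l\ge1),\qquad\gamma(D_{\cdot,l})\le K\wedge\sqrt s\,d_l . \tag{10}$$

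**Freezing.** Let $U_i$ be $\mathcal F_i$-measurable and let $\omega$ be a block of $k$ innovation values. Write $U_i^\omega$ for the result of substituting $\omega$ for $(\varepsilon_{i-k+1},\dots,\varepsilon_i)$. The same $\omega$ is used for every $i$. Write $d\omega$ for the law of $k$ independent innovations. If $D_i=D(\varepsilon_{i-k+1},\dots,\varepsilon_i)$ and $\varphi\in\mathcal L^2(d\omega)$, Fubini's theorem and the Cauchy–Schwarz inequality give
$$\mathbb E(U_iD_i\mid\mathcal F_{i-k})=\int U_i^\omega D(\omega)\,d\omega,\qquad\Big|\int\varphi(\omega)D(\omega)\,d\omega\Big|_{(s)}\le\gamma(D)\|\varphi\|_{\mathcal L^2(d\omega)}. \tag{11}$$
If $Z$ is causal, so is $(Z^\omega_{i+k})_i$, and its dependence coefficients satisfy
$$\int\theta_2(Z^\omega;m)^2\,d\omega=\theta_2(Z;m+k)^2\le\theta_2(Z;m)^2. \tag{12}$$

**Clipped layers.** Under Assumption 4, let $b_l$ be proportional to $\rho^{2^l/4}$, with $\sum_{l\ge0}b_l=1$. By (10), $d_l\le Cb_l^2$. Let $\bar D_{i,l}$ be $D_{i,l}$ truncated coordinatewise at $\tau b_l$, and let $\bar X_i=\sum_l\bar D_{i,l}$.

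Call the cell $(i,j)$ *exceptional* if $|D_{ij,l}|>\tau b_l$ for some $l$. At every other cell, $X_{ij}=\bar X_{ij}=\widetilde X_{ij}$. At every cell, $|\widetilde X_{ij}-\bar X_{ij}|\le2\tau$. Let $N_j$ be the number of exceptional cells $(i,j)$ with $1\le i\le n$, and put $R_j=\sum_lb_l^{-1}\mathbb P_n\bar D_{ij,l}^2$.

**Lemma A.2.** *Let $2\le\Lambda\le n$ and $\tau=\sqrt{n/\Lambda}$. Under Assumptions 2 and 4, the following hold.*

*(i) $\mathbb P\{(i,j)\text{ is exceptional}\}\le C/\tau^2$ and $\sum_l\mathbb E|D_{ij,l}-\bar D_{ij,l}|\le C/\tau$.*

*(ii) $\|N_j\|_\Lambda\le C\Lambda$ and $\|R_j\|_\Lambda\le C$.*

*(iii) If $W_i$ is $\mathcal F_i$-measurable and $|W_i|\le2K$, then*
$$\Big\|\mathbb P_nW_i\widetilde X_{ij}-\sum_l\mathbb P_n\mathbb E(W_iD_{ij,l}\mid\mathcal F_{i-2^l})\Big\|_\Lambda\le C/\tau .$$

*(iv) If $Z$ is causal, $|Z_i|\le1$ and $\theta_2(Z;m)\le\rho^{m/4}$, then $\|\mathbb P_nZ_i-\mathbb EZ_0\|_\Lambda\le C/\tau$.*

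*Proof.* (i) The event $A_{i,l}=\{|D_{ij,l}|>\tau b_l\}$ has probability at most $Cb_l^2/\tau^2$. Also, $\mathbb E|D_{ij,l}-\bar D_{ij,l}|\le d_l^2/(\tau b_l)$. Sum over $l$.

(ii) We make a Vitali-type selection. Take the last exceptional time $i\le n$ and a level $l$ for which $A_{i,l}$ occurs. Remove the window $(i-2^l,i]$ and repeat. The selected windows are disjoint and cover all exceptional times. Therefore
$$\rho^{-N_j/4}\le\sum_{\mathcal I}\prod_{(i,l)\in\mathcal I}\rho^{-2^l/4}\mathbf 1_{A_{i,l}},$$
where $\mathcal I$ ranges over the finite families, including the empty one, of pairs with $1\le i\le n$ and disjoint windows. Events on disjoint windows are independent, so
$$\mathbb E\rho^{-N_j/4}\le\prod_{i=1}^n\prod_{l\ge0}(1+Cb_l/\tau^2)\le e^{C\Lambda}.$$
Thus $\mathbb P(N_j>C\Lambda+x)\le e^{-cx}$, which gives the first bound. Lemma A.1(i), with $k=2^l$, $M=\tau^2b_l^2$ and $\sigma=\tau b_ld_l$, gives $\|\mathbb P_n\bar D_{ij,l}^2\|_\Lambda\le C2^lb_l^2$. The second bound follows.

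(iii) Replacing $\widetilde X$ by $\bar X$ costs at most $4K\tau\|N_j\|_\Lambda/n\le C/\tau$. Since the $l$th layer is independent of $\mathcal F_{i-2^l}$, replacing $D$ by $\bar D$ in the conditional expectations costs $C/\tau$ by (i). The same independence gives $\mathbb E(W_i^2\bar D_{ij,l}^2\mid\mathcal F_{i-2^l})\le4K^2d_l^2$. Lemma A.1(i) then bounds what remains by $C\sum_l(2^{l/2}d_l+2^lb_l)/\tau\le C/\tau$.

(iv) Parts (i)–(iii) used only $d_l\le Cb_l^2$. Apply (iii) to the scalar process $Z$, with $W_i=1$ and $\rho^{1/4}$ in place of $\rho$. Truncation leaves $Z$ unchanged because $\tau\ge1$. □

## Appendix B: Proofs of Main Theorems

### Proof of Lemma 3.1

Put $\kappa'=\kappa/(2K^2)$, $w(z)=(r''(z)-\kappa')_+$ and $\psi(z)=|z|\wedge T$. Since $r'$ is monotone and $r''$ is Lipschitz,
$$z\{r'(y+tz)-r'(y)\}\ge t\,w(y)\psi(z)^2\qquad\text{for }0<t\le\kappa'/(KT).$$
The left side is nondecreasing in $t$. It therefore suffices to bound
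$$\hat Q(v)=\mathbb P_n\,w(\widetilde X_i^\top\beta^*)\psi(\widetilde X_i^\top v)^2$$
below by a constant, uniformly over unit vectors $v\in\mathcal V$. By Assumptions 2 and 3,
$$Q(v):=\mathbb E\,w(X_0^\top\beta^*)\psi(X_0^\top v)^2\ge\kappa/2 .$$

Let $x=T\sqrt s/\tau$. The sample size condition makes $x\le1$ as small as we wish. Let $A\ge1$ be a large constant, and let $L$ be the first index with $\sqrt{b_L}\le(2AsT^2)^{-1}$. Since $T\le Ks$, we have $2^L\le C_A\log(2s)$, where $C_A$ may also depend on $A$.

*Step 1: reduction to a finite class.* By Lemma A.2(ii), (9) and Markov's inequality, with probability at least $1-2e^{-\Lambda}$ we have $|N|_{(s)}\le C\sqrt s\Lambda$ and $|R|_{(s)}\le C\sqrt s$. Fix a sample in this event.

For a stationary process $U$, define the Hilbert seminorm $[U]$ by $[U]^2=\mathbb P_nU_i^2+\mathbb EU_0^2$. By (8), for all $v\in\mathcal V$,
$$\sum_{j\in S}N_j\le Cs\Lambda,\qquad\sum_j|v_j|N_j\le C\sqrt s\Lambda,\qquad\sum_j|v_j|[\bar D_{\cdot j,l}]^2\le C\sqrt s\,b_l . \tag{13}$$
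In particular, $[\bar D_{\cdot,l}^\top v]^2\le Csb_l$ by the Cauchy–Schwarz inequality.

Put $M_l=\lfloor As\sqrt{b_l}\rfloor$, which is zero for $l\ge L$. Let $\mathcal N_l$ consist of all averages of $M_l$ vectors from $\{0,\pm5\sqrt s\,e_1,\dots,\pm5\sqrt s\,e_p\}$, where the $e_j$ are the coordinate vectors. Set $\mathcal N_l=\{0\}$ if $M_l=0$. Since $|\mathcal N_l|\le\binom{2p+M_l}{M_l}$,
$$\log|\mathcal N_l|\le As\sqrt{b_l}\,\log\frac{3ep}{s\sqrt{b_l}}\le CAs\Lambda\,b_l^{1/4}. \tag{14}$$

Given $v\in\mathcal V$ and $M_l\ge1$, average $M_l$ independent vectors, each equal to $5\sqrt s\operatorname{sgn}(v_j)e_j$ with probability $|v_j|/(5\sqrt s)$ and to zero with the remaining probability. The average has mean $v$. By (13), its variance in the seminorm $u\mapsto[\bar D_{\cdot,l}^\top u]$ is at most $Csb_l/M_l$. Hence, for every $l$, some $v_l\in\mathcal N_l$ satisfies
$$[\bar D_{\cdot,l}^\top(v-v_l)]^2\le\frac{Csb_l}{M_l\vee1}\le\frac{C\sqrt{b_l}}A .$$

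Define
$$h_i=\sum_{l\le L}\bar D_{i,l}^\top v_l,\qquad w_i=w\Big(\sum_{l\le L}\bar D_{i,l}^\top\beta^*\Big),\qquad f_i=w_i\psi(h_i)^2 .$$
Then $[\bar X^\top v-h]\le CA^{-1/2}$. Since $\beta^*/K\in\mathcal V$, (13) also gives
$$\mathbb P_n|w(\widetilde X_i^\top\beta^*)-w_i|\le\frac Kn\sum_{j\in S}N_j+C\sum_{l>L}\sqrt{sb_l}\le\frac{C(x^2+A^{-1})}{T^2},$$
$$\mathbb P_n\{\psi(\widetilde X_i^\top v)-\psi(\bar X_i^\top v)\}^2\le\frac{2T\tau}n\sum_j|v_j|N_j\le Cx .$$
By Lemma A.2(i), the final bounds in both displays also hold with $(\mathbb E,X)$ in place of $(\mathbb P_n,\widetilde X)$. The triangle inequality in $\mathcal L^2$ and $(\sqrt y-\sqrt z)^2\le|y-z|$ now yield
$$\big|\hat Q(v)^{1/2}-(\mathbb P_nf_i)^{1/2}\big|+\big|Q(v)^{1/2}-(\mathbb Ef_0)^{1/2}\big|\le C(\sqrt x+A^{-1/2}). \tag{15}$$
All expectations here treat $v,v_0,\dots,v_L$ as fixed.

*Step 2: one union bound at each time scale.* We return to the unconditioned probability space. Put $k_{-1}=0$ and $k_l=2^l$. For any $(v_0,\dots,v_L)\in\prod_l\mathcal N_l$, let
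$$F_l=\mathbb P_n\mathbb E(f_i\mid\mathcal F_{i-k_l}).$$
Thus $F_{-1}=\mathbb P_nf_i$ and $F_L=\mathbb Ef_0$.

Fix $0\le l\le L$ and a block $\omega$ of length $k_{l-1}$. Freezing makes the layers below $l$ constant, so
$$f_i^\omega=w_i^\omega\,\psi\Big(u+\sum_{l'=l}^Lv_{l'}^\top\bar D_{i,l'}^\omega\Big)^2,\qquad u=\sum_{l'<l}v_{l'}^\top\bar D_{l'}(\omega). \tag{16}$$
The number $u$ does not depend on $i$, and $|u|\le5\sqrt s\,\tau\le5\tau^2$. Rounding $u$ to the grid $G=\tau^{-2}\mathbb Z\cap[-5\tau^2,5\tau^2]$ changes $f_i^\omega$ by at most $2KT/\tau^2$.

For each $u\in G$ and each $(v_l,\dots,v_L)$, let $\xi_i$ be the first expression in (16). The logarithm of the number of these choices is at most
$$E_l=\log(11\tau^4)+\sum_{l'\ge l}\log|\mathcal N_{l'}| .$$
Apply Lemma A.1(iii) with $\mathcal H_i=\mathcal F_{i-k_{l-1}}$, $k=k_l-k_{l-1}$, $M=KT^2$ and $t=2^{-l-1}$. Let $\Gamma(\omega)$ be the maximum, over these choices, of the exponent in that lemma. Then $\mathbb Ee^{\Gamma(\omega)}\le e^{E_l}$ for each $\omega$. By Jensen's inequality,
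$$\mathbb E\exp\Big(\int\Gamma(\omega)\,d\omega\Big)\le e^{E_l}.$$
So $\int\Gamma(\omega)\,d\omega\le E_l+\Lambda+l$ with probability at least $1-e^{-\Lambda-l}$.

On this event, take any $(v_0,\dots,v_L)$, round $u$ in (16) for each $\omega$, and integrate over $\omega$. This gives
$$F_{l-1}\ge(1-2^{-l-2})F_l-\frac{4KT}{\tau^2}-\frac{2KT^24^l}n(E_l+\Lambda+l).$$
These events hold for all $l$ with probability at least $1-2e^{-\Lambda}$.

It remains to sum the error terms. By (14),
$$\frac{T^2}n\sum_{l\le L}4^l\sum_{l'\ge l}\log|\mathcal N_{l'}|\le CAx^2\sum_{l'}4^{l'}b_{l'}^{1/4}\le CAx^2 .$$
Since $2^L\le C_A\log(2s)$ and $\tau\le Ks^{3/2}/x$, the other terms sum to at most
$$C_A\frac{x^2\log^2(2s)}{s\Lambda}\{\Lambda+\log(2s/x)\}\le C_Ax .$$
As $\prod_l(1-2^{-l-2})\ge1/2$, we obtain $\mathbb P_nf_i\ge\frac12\mathbb Ef_0-C_Ax$ for all $(v_0,\dots,v_L)$ simultaneously.

Combine this with (15), choosing first $A$ large and then $x$ small. It follows that $\hat Q(v)\ge\kappa/8$ for all unit vectors $v\in\mathcal V$. □

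### Proof of Lemma 3.2

Let $W_i=r'(\widetilde X_i^\top\beta^*)-Y_i$, so that $\nabla\mathcal R_n(\beta^*)=\mathbb P_nW_i\widetilde X_i$. Let $Z_i=r'(\widetilde X_i^\top\beta^*)-Y_i^\circ$. By Lemma A.2(iii), (9) and (11),
$$\nabla\mathcal R_n(\beta^*)=U+\mathbb EW_0X_0+\sum_l\int\varphi_l(\omega)D_l(\omega)\,d\omega,\qquad\big\|\,|U|_{(s)}\big\|_\Lambda\le\frac{C\sqrt s}\tau . \tag{17}$$
Here $\varphi_l(\omega)=\mathbb P_n(Z_i^\omega-\mathbb EZ_i^\omega)$ for blocks $\omega$ of length $2^l$.

By (2), $\mathbb EW_0X_0=\mathbb E\{r'(\widetilde X_0^\top\beta^*)-r'(X_0^\top\beta^*)\}X_0$. The term in braces is bounded by $2K$. It vanishes unless $|X_{0j}|>\tau$ for some $j\in S$, an event of probability at most $K^2s/\tau^2$. The Cauchy–Schwarz inequality and Assumption 2 give $|\mathbb EW_0X_0|_2\le C\sqrt s/\tau$.

Conditional expectation is the best $\mathcal L^2$ approximation, and both truncation and $r'$ are Lipschitz. Since $|\beta^*|_1\le K\sqrt s$, we get $\theta_2(Z;m)\le C\sqrt s\rho^m$. As $Z$ is bounded, this implies $\theta_2(Z;m)^2\le C\sqrt s\rho^m$. Put
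$$\sigma(\omega)^2=4K^2+\sum_{m\ge1}\rho^{-m/2}\theta_2(Z^\omega;m)^2 .$$
By (12), $\int\sigma(\omega)^2d\omega\le C\sqrt s$. Lemma A.2(iv), applied to $Z^\omega/\sigma(\omega)$, gives $\|\varphi_l(\omega)\|_\Lambda\le C\sigma(\omega)/\tau$. Since $\Lambda\ge2$, Minkowski's integral inequality yields
$$\big\|\,\|\varphi_l\|_{\mathcal L^2(d\omega)}\big\|_\Lambda\le Cs^{1/4}/\tau .$$
By (10), $\sum_l\gamma(D_{\cdot,l})\le\sum_l(K\sqrt s\,d_l)^{1/2}\le Cs^{1/4}$. By (11), the last term of (17) therefore also contributes at most $C\sqrt s/\tau$. Markov's inequality completes the proof. □

### Proof of Theorem 3.1

Take $C_1$ large enough that Lemma 3.2 gives $|\nabla\mathcal R_n(\beta^*)|_{(s)}\le\lambda\sqrt s/2$. Work on the events of Lemmas 3.1 and 3.2.

For a unit vector $v$, the right derivative of $t\mapsto|\beta^*+tv|_1$ at $t\ge0$ is at least $|v_{S^c}|_1-|v_S|_1\ge|v|_1-2\sqrt s$. By (8), the right derivative of the objective in (3) along this ray is at least
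$$v^\top\{\nabla\mathcal R_n(\beta^*+tv)-\nabla\mathcal R_n(\beta^*)\}+\frac\lambda2\big(|v|_1-5\sqrt s\big).$$
The first term is nonnegative by convexity. Hence the derivative is positive for all $t\ge0$ if $v\notin\mathcal V$. If $v\in\mathcal V$, Lemma 3.1 makes it positive for $t>t_0:=5\lambda\sqrt s/(2c)$, provided $t_0<1/T$. The latter holds when $C_2$ is large.

A minimizer therefore exists, and every minimizer satisfies $|\hat\beta-\beta^*|_2\le t_0$ and $|\hat\beta-\beta^*|_1\le5\sqrt s\,t_0$. □

### Proof of Corollary 3.1

In case (i), Assumptions 1, 2 and 4 follow from the hypotheses of [10], the comment after Assumption 2, and (5). Those hypotheses also include $\max_j\|X_{0j}\|_6\le C$ and $\lambda_{\min}(H(\beta^*))\ge c$. For $v\in\mathcal V$ we thus have $\|X_0^\top v\|_6\le C\sqrt s$, so
$$\mathbb E(X_0^\top v)^2\mathbf 1\{|X_0^\top v|>T\}\le Cs^3/T^4 .$$
Assumption 3 holds with $T=Cs^{3/4}$. In case (ii) it holds with $T=O(1)$, by Remark 3.1. Apply Theorem 3.1. □

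### Proof of Lemma 3.3

Write $n'=Bm$, $m'=n'/32$ and $m=2^L$. Let $\mathbb P_b$ denote the average over the $b$th block, which is $n'+(b-1)m<i\le n'+bm$. Put $W_i=r'(X_i^\top\beta)-Y_i$, and define $W_i^\circ$ with $Y_i^\circ$ in place of $Y_i$. Then
$$\mathbb P_bW_iX_i-g(\beta)=u_b+z_b+z_b'+y_b,$$
where
$$\begin{aligned}
u_b&=\sum_{l\le L}\mathbb P_b\{W_iD_{i,l}-\mathbb E(W_iD_{i,l}\mid\mathcal F_{i-2^l})\},&
z_b&=\mathbb P_bW_i(X_i-X_i^{[m']}),\\
y_b&=\sum_{l\le L}\mathbb P_b\mathbb E(W_i^\circ D_{i,l}\mid\mathcal F_{i-2^l})-g(\beta),&
z_b'&=\mathbb P_bW_i(X_i^{[m']}-X_i^{[m]}).
\end{aligned}$$
Let $\mathcal Q(u)$ be the vector whose $j$th entry is the $(B/8)$th largest of $|u_{1j}|,\dots,|u_{Bj}|$. Fewer than $B/8$ blocks exceed this value. Hence, coordinatewise,
$$|\hat g(\beta)-g(\beta)|\le\mathcal Q(u)+\mathcal Q(z)+\mathcal Q(z')+\mathcal Q(y).$$
We bound each term in the norm $\|U\|_*=\|\,|U|_{(s)}\|_2$. Note that $\sqrt{s/m}\le C\epsilon(n')$.

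*The term $u$.* The $l$th layer is independent of $\mathcal F_{i-2^l}$. By Lemma A.1(ii), (10) and $a>1/2$,
$$\mathbb E(u_{bj}^2\mid\mathcal F_{n'+(b-2)m})\le\frac Cm\Big(\sum_l2^{l/2}d_l\Big)^2\le\frac Cm .$$
If $\mathcal Q_j(u)>x$, some $B/16$ blocks of equal parity all have $|u_{bj}|>x$. Since $u_b$ is $\mathcal F_{n'+bm}$-measurable, successive conditioning gives
$$\mathbb P\{\mathcal Q_j(u)>x\}\le2^B\{C/(mx^2)\}^{B/16}.$$
Integration yields $\|\mathcal Q_j(u)\|_{B/16}\le C/\sqrt m$. Since $B/16\ge2\log(ep/s)$, (9) gives $\|\mathcal Q(u)\|_*\le C\sqrt{s/m}$.

*The term $z$.* We have $\mathcal Q_j(z)\le(8/B)\sum_b|z_{bj}|$, so $\|\mathcal Q_j(z)\|_q\le C(n')^{-a}$. By (9), $\|\mathcal Q(z)\|_*\le C\epsilon(n')$.

*The term $z'$.* Divide the blocks into 32 consecutive groups, each spanning $m'$ time points. For a fixed $j$, let $\zeta_t$ be the maximum of $\mathbb P_b|X_{ij}^{[m']}-X_{ij}^{[m]}|$ over the blocks of group $t$. Then $\|\zeta_t\|_q\le CBm^{-a}$, and $\zeta_t,\zeta_{t'}$ are independent when $|t-t'|\ge2$. Any $B/8$ blocks meet at least four groups, so
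$$\mathcal Q_j(z')\le2K\max_{|t-t'|\ge2}(\zeta_t\zeta_{t'})^{1/2}.$$
By independence, $\|\mathcal Q_j(z')\|_{2q}\le CB^{1+a}(n')^{-a}$. Use (9) with exponent $2q$, together with $B^{1+a}\le C(p/s)^{1/(2q)}$. This gives $\|\mathcal Q(z')\|_*\le C\epsilon(n')$.

*The term $y$.* Since $|\mathcal Q(y)|_{(s)}^2\le(8/B)\sum_b|y_b|_{(s)}^2$, it suffices to prove $\|y_b\|_*\le C\epsilon(n')$. We do so in three steps.

First, we merge the layers of short memory. Let $k=2^{L_0}$ be the largest power of two not exceeding $s^{1/(2a)}$. Then $k\le s<2m$, so $k\le m$. For $l<L_0$, changing the conditioning field in $y_b$ from $\mathcal F_{i-2^l}$ to $\mathcal F_{i-k}$ produces the error
$$\int D_l(\omega)\,\mathbb P_b\{W_i^{\circ,\omega}-\mathbb E(W_i^{\circ,\omega}\mid\mathcal F_{i-k})\}\,d\omega .$$
By (11) and Lemma A.1(ii), its norm is at most $C\sqrt{k/m}$. Since $2a>1$, these errors sum to at most $CL_0\sqrt{k/m}\le C\sqrt{s/m}$. After these changes, the sum in $y_b$ becomes
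$$\sum_{l=L_0}^L\mathbb P_b\mathbb E(W_i^\circ D_{i,l}'\mid\mathcal F_{i-2^l}), \tag{18}$$
where $D'_{i,L_0}=X_i^{[k]}$ and $D'_{i,l}=D_{i,l}$ for $l>L_0$. By (10),
$$\sum_{l\ge L_0}\gamma(D'_{\cdot,l})\le K+C\sqrt s\,k^{-a}\le C. \tag{19}$$

Second, we separate $\beta$ from the batch. Let $V_i=r'(\beta^\top X_i^{[n']})-(Y_i^\circ)^{[n']}$. Since $|\beta^\top u|\le C|u|_{(s)}$ for every $u$, (9) and Assumption 6 give $\|W_i^\circ-V_i\|_2\le C\epsilon(n')$. By (11) and (19), replacing $W^\circ$ by $V$ in (18) costs at most $C\epsilon(n')$.

The resulting sum is a function of $\beta$ and $\varepsilon_1,\varepsilon_2,\dots$ only, because $i>n'$. These innovations are independent of $\beta$, so we may now treat $\beta$ as deterministic. Then $V$ is causal, and $\theta_2(V;t)\le C\sqrt s\,t^{-a}$ for $t\ge1$.

Third, we compare the sum with its mean. Decompose $V^\omega$ into its own dyadic layers and apply Lemma A.1(ii) to each:
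$$\|\mathbb P_b(V_i^\omega-\mathbb EV_i^\omega)\|_2\le m^{-1/2}\Big\{2K+\sum_{t\ge1}2^{t/2}\theta_2(V^\omega;2^{t-1})\Big\}.$$
By (12) and $a>1/2$, the $\mathcal L^2(d\omega)$ norm of the right side is at most $C\sqrt{s/m}$. By (11) and (19), the sum is within $C\sqrt{s/m}$ of its mean $\mathbb EV_0X_0^{[m]}$. Finally,
$$\mathbb EV_0X_0^{[m]}-g(\beta)=\mathbb EV_0(X_0^{[m]}-X_0)+\mathbb E(V_0-W_0^\circ)X_0 .$$
By Assumptions 2 and 6, this vector has $|\cdot|_{(s)}$ norm at most $C\sqrt s\,m^{-a}\le C\sqrt{s/m}$. □

### Proof of Theorem 3.2

Consider one update, with $\beta=\beta_{t+1}$ and $z=\beta-K^{-3}\hat g_t(\beta)$. Let $\hat S$ be the set of retained coordinates and $I=\hat S\cup S$.

If $s'<p$, then $|\hat S\setminus S|\ge s/\nu^2$, and every retained entry dominates every discarded one. Hence
$$|z_{S\setminus\hat S}|_2\le\nu|z_{\hat S\setminus S}|_2\le\nu|(z-\beta^*)_I|_2 .$$
If $s'=p$, the left side is zero. Projection on the ball preserves sparsity and does not increase the distance to $\beta^*$. Thus $|\beta_t-\beta^*|_2\le(1+\nu)|(z-\beta^*)_I|_2$.

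Since $g(\beta^*)=0$, we have $g(\beta)=\bar H(\beta-\beta^*)$, where $\bar H$ is the average of $H$ over the segment from $\beta^*$ to $\beta$. Its eigenvalues lie in $[\kappa,K^3]$. With $\varrho=1-\nu^2=\phi^{2a}$, it follows that
$$|\beta_t-\beta^*|_2\le\varrho\,|\beta_{t+1}-\beta^*|_2+C|\hat g_t(\beta_{t+1})-g(\beta_{t+1})|_{(s)} .$$

The iterate $\beta_{t+1}$ depends only on earlier batches. By stationarity, Lemma 3.3 and $Bm_t\ge n_t/4$, the last term has $\mathcal L^2$ norm at most $C\phi^{-at}\epsilon(n)=C\varrho^{-t/2}\epsilon(n)$. Iterating,
$$\big\|\,|\check\beta-\beta^*|_2\big\|_2\le K\varrho^J+C\epsilon(n)\sum_{t\ge0}\varrho^{t/2}.$$
By the definition of $J$, $\varrho^J\le\phi^{J/2}\le C\sqrt{Bs/n}\le C\epsilon(n)$. This includes the case $J=0$. The error is also at most $2K$, which completes the proof. □

### Proof of Theorem 3.3

Let $\xi_i$ be independent uniform signs, let $Y_i=(1+\xi_i)/2$, and let $G_i\sim N(0,I_p)$ be independent of them and of each other. For an $s$-sparse $\mu$ with $|\mu|_2\le1$, let $P_\mu$ be the law of the i.i.d. sample with $X_i=G_i+\xi_i\mu$. By Bayes' formula, this is a logistic model with $\beta^*=2\mu$.

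In every model below, $X_0$ is the sum of $G_0$ and an independent vector of length at most one. So $\|X_0^\top v\|_2\le\sqrt2|v|_2$, and Assumptions 1 and 2 hold. For a unit vector $v$ and $|\beta|_2\le K$,
$$\mathbb P(|X_0^\top v|\ge1/2)\ge0.6,\qquad\mathbb P(|X_0^\top\beta|>3K)\le2/9 .$$
Hence Assumption 3 with $T=1$ and Assumption 5 hold for $\kappa\le r''(3K)/12$. Under $P_\mu$, all dependence coefficients vanish.

(i) By the Varshamov–Gilbert bounds [16, Lemmas 4.7 and 4.10], there are $M\ge2$ unit vectors, each $s$-sparse, with pairwise distances at least $c$ and $\log M\ge cs\log(ep/s)$. Multiply them by $h$, where $h^2=c'\min\{1,s\log(ep/s)/n\}$.

The Kullback–Leibler divergence between $P_\mu$ and $P_{\mu'}$ is $n|\mu-\mu'|_2^2/2\le2nh^2$. For small $c'$, this is at most $\frac12\log M$. Birgé's lemma [16, Corollary 2.18] states that, for any test of $M\ge2$ hypotheses, the smallest success probability is at most the larger of $0.85$ and the maximal divergence divided by $\log M$. Apply it to the test that selects the parameter $2\mu$ nearest to $\tilde\beta$.

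(ii) Add to the $i$th innovation two further independent components. The first is a renewal indicator with success probability $1/(2n)$. The second is a vector $\eta_i$, uniform on the vectors in $\{0,\pm1\}^p$ with exactly $s$ nonzero entries. Let $t(i)$ be the last renewal time not exceeding $i$, and set
$$X_i=G_i+h\,\xi_i\,\eta_{t(i)},\qquad h=\min\{s^{-1/2},(p/s)^{1/q}n^{-a}\}.$$
Since $\eta_{t(i)}$ is symmetric and independent of $\xi_i$, the vector $X_i$ is independent of $Y_i$. This is therefore a logistic model with $\beta^*=0$.

By symmetry, $X_i-X_i^{[m]}=h\xi_i\eta_{t(i)}\mathbf 1\{t(i)\le i-m\}$. Thus
$$\theta_q(X_{\cdot j};m)=h\Big(\frac sp\Big)^{1/q}\Big(1-\frac1{2n}\Big)^{m/q}\le n^{-a}e^{-m/(2nq)}\le K_0m^{-a},$$
where $K_0=2\vee\sup_{y>0}y^ae^{-y/(2q)}$. Assumption 6 holds with $Y^\circ=Y$.

With probability at least $1/2$, no renewal occurs at times $2,\dots,n$. Given this event, the sample has exactly the law of the uniform mixture of the $P_{h\eta}$. Let $\alpha$ be the probability of $\{|\tilde\beta|_2\ge h\sqrt s\}$ under that mixture.

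In the dependent model, the error is at least $h\sqrt s$ with probability at least $\alpha/2$. Each $P_{h\eta}$ has $|\beta^*|_2=2h\sqrt s$, so under one of them the error is at least $h\sqrt s$ with probability at least $1-\alpha$. Finally, $\max(\alpha/2,1-\alpha)\ge1/3$ and $h^2s=\min\{1,s(p/s)^{2/q}n^{-2a}\}$. □
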